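# Sharp Bounds on the Number of Mode Observations Needed to Stabilize Switched Stochastic Systems with Finitely Many Feedback Gains

Claude

*Autonomous unpublished manuscript*

**Abstract.** The number $N(k)$ of mode observations needed up to time $k$ for almost sure asymptotic stabilization of a discrete-time Markov switched linear system is studied. The feedback gain is selected from a given finite set using the observed modes, but not the state. We assume that the closed-loop matrices are nondegenerate (for instance, invertible) and that the best expected logarithmic growth rate available without observations is positive. We first show that $N(k)$ must grow at least like $\ln k$, even if observations are scheduled adaptively. We then consider the control law that holds the gain of the last observed mode, with observation instants independent of the mode signal. If some mode has a self-transition, this law needs order $\ln k\,\ln\ln k$ observations. The constants in both bounds are sharp. For almost every system with positive transition probabilities, order $k$ is necessary. Finally, we show that every concave growth order between $\ln k$ and $k$ is the exact requirement of some two-mode system of dimension ten.

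## 1 Introduction

Linear systems whose dynamics switch according to a Markov chain are a standard model for plants exposed to abrupt random changes. Their almost sure stability is governed by products of random matrices, and has been studied by, among others, Fang and Loparo (2002), Bolzern et al. (2004), and Colonius and Mazanti (2019).

The active mode is often costly to measure. One response is to work from state measurements alone, as in adaptive control (Guo, 2026) or control under data-rate constraints (Berger and Jungers, 2020). Another is to measure the mode occasionally and schedule a linear gain from the results. Cetinkaya and Hayakawa (2015) take the second route. Their controller holds the gain assigned to the last observed mode, and their observation instants form a renewal process with finite mean. They obtain sufficient conditions for almost sure asymptotic stability. Ogura et al. (2018) treat mean-square stabilization when the observation instants are generated by a hidden Markov chain.

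In the renewal model, the number $N(k)$ of observations up to time $k$ grows linearly. Sufficient conditions cannot tell whether so many are needed, and we know of no earlier result that determines the necessary growth of $N(k)$.

In this paper we determine how far the number of observations can be reduced. We fix a finite set of gains and allow any rule that chooses gains and observation instants from past mode observations. We impose a nondegeneracy condition on the closed-loop matrices (Assumption 3.1) and suppose that the best growth rate $\lambda_0$ without observations is positive. The results are as follows.

1. Every stabilizing rule needs order $\ln k$ observations. Renewal observations with infinite mean never stabilize.
2. If some mode has a self-transition, the law of Cetinkaya and Hayakawa needs order $\ln k\,\ln\ln k$ observations whenever the instants are independent of the mode signal.
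3. An explicit family of systems shows that neither constant can be improved. In this family their law is stabilizing for every renewal distribution with finite mean, and for no other.
4. Order $k$ is necessary for almost every system with positive transition probabilities. Nevertheless, every concave order from $\ln k$ to $k$ is necessary and sufficient for some system.

Our examples exploit the fact that a rare, exact change of direction can lower the growth rate of a matrix product by a fixed amount. This mechanism is known for the lower spectral radius (Bochi and Morris, 2015, Example 1.1). Here the change succeeds reliably only when the mode is known. The result for almost every system adapts the subspace avoidance method of Gorodetski and Kleptsyn (2022).

Section 2 collects notation and probabilistic tools. Section 3 describes the control framework and estimates the growth of the state between observations. The lower bounds are proved in Section 4, the matching examples are given in Section 5, and Section 6 concludes.

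## 2 Mathematical Preliminaries

We write $\mathbb N$ for the positive integers, $\mathbf 1$ for the vector of ones, and $\|\cdot\|$ for a vector norm and the matrix norm it induces.

We use Lévy's conditional Borel–Cantelli lemma (see Durrett, 2010). It states that if events $E_j$ are adapted to a filtration $\{\mathcal G_j\}$, then, almost surely, infinitely many $E_j$ occur if and only if $\sum_j\mathbb P[E_j\mid\mathcal G_{j-1}]=\infty$.

### 2.1 Renewal Processes with Infinite Mean

The following fact goes back to Kesten (1970). We include a proof, which uses a truncated mean as in Erickson (1973).

**Lemma 2.1.** *Let $\tau,\tau_1,\tau_2,\ldots$ be independent and identically distributed in $\mathbb N$, and let $t_i\triangleq\tau_1+\dots+\tau_i$. If $\mathbb E[\tau]=\infty$, then $\limsup_i t_{i+1}/t_i=\infty$ almost surely.*

*Proof.* Fix $C\ge1$, and let $Z$ count the indices $i\ge0$ with $\tau_{i+1}>Ct_i$. Restarting the sum after such an index only makes later inequalities easier to satisfy. Hence $\mathbb P[Z\ge a+b]\le\mathbb P[Z\ge a]\,\mathbb P[Z\ge b]$, so either $Z=\infty$ almost surely or $\mathbb E[Z]<\infty$.

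Let $\hat\tau(y)\triangleq\mathbb E[\min(\tau,y)]$. Wald's identity for the variables $\min(\tau_i,y)$ gives $\sum_{i\ge0}\mathbb P[t_i<y]\ge y/\hat\tau(y)$. Therefore $C\,\mathbb E[Z]\ge\mathbb E[\tau/\hat\tau(\tau)]$.

Both $\hat\tau(y)$ and $y/\hat\tau(y)$ are nondecreasing, so
$$\min(\tau,y)/\hat\tau(y)\le\tau/\hat\tau(\tau).$$
The left side has mean one and tends to zero as $y\to\infty$. By dominated convergence, the right side cannot be integrable. Thus $Z=\infty$ almost surely. ∎

### 2.2 Almost Sure Stability and Growth Rates

Let $x(k)=\Phi(k)x(0)$, where the random matrices $\Phi(k)$ do not depend on $x(0)$. Almost sure asymptotic stability, as defined by Cetinkaya and Hayakawa (2015), is then equivalent to $\Phi(k)\to0$ almost surely. Indeed, this convergence makes $\sup_k\|\Phi(k)\|$ almost surely finite, which gives the stability part of their definition. Define
$$\Lambda\triangleq\limsup_{k\to\infty}\frac1k\ln\|\Phi(k)\|.$$
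Almost sure asymptotic stability follows from $\Lambda<0$ almost surely, and it implies $\Lambda\le0$ almost surely.

## 3 Stabilizing Switched Stochastic Systems with Rare Mode Observations

Consider the system
$$x(k+1)=A_{r(k)}x(k)+B_{r(k)}u(k),\qquad u(k)=K(k)x(k),\tag{1}$$
where $x(k)\in\mathbb R^n$ and $K(k)$ belongs to a given finite set $\mathcal K$. The mode signal $r(\cdot)$ is an irreducible aperiodic Markov chain on $\mathcal M\triangleq\{1,\dots,M\}$, $M\ge2$. It has transition probabilities $p_{i,j}$, $l$-step probabilities $p^{(l)}_{i,j}$, and invariant distribution $\pi$.

We call $A_j+B_jK$, for $j\in\mathcal M$ and $K\in\mathcal K$, the *closed-loop matrices*. The transition matrix of (1) from time $s$ to time $k$ is $\Phi(k,s)$, and $\Phi(k)\triangleq\Phi(k,0)$.

### 3.1 Observation and Feedback Policies

At each time $k$, a *policy* first decides whether to observe $r(k)$ and then selects $K(k)$. Each decision is a measurable function of $k$, the observations obtained so far, and a random element $\chi$ independent of the mode signal. Controllers that infer the mode from the state are outside this framework.

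The observation instants are $0=t_0<t_1<\cdots$, with $t_i=\infty$ if there is no $i$th observation. We set $N(k)\triangleq\#\{i\ge1:t_i\le k\}$. A policy is *stabilizing* if $\Phi(k)\to0$ almost surely for every initial mode.

Let $\mathcal F_k$ be generated by $\chi,r(0),\dots,r(k)$. No information arrives between observations. Hence the first observation instant after $k$, and all gains used before that instant, are $\mathcal F_k$-measurable.

A *hold policy* uses fixed gains $K_1,\dots,K_M\in\mathcal K$ according to
$$K(k)=K_{\sigma(k)},\qquad\sigma(k)\triangleq r(t_{N(k)}).$$
The instants are *exogenous* if they depend on $\chi$ only. The controller of Cetinkaya and Hayakawa (2015) is a hold policy with exogenous renewal instants.

**Assumption 3.1.** There are an induced norm and a constant $\kappa>0$ such that $\|XF\|\ge e^{-\kappa}\|X\|$ for every closed-loop matrix $F$ and every product $X$ of closed-loop matrices, including $X=I$.

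This holds if all closed-loop matrices are invertible. It also holds, in the maximum norm, if they are nonnegative with row sums at least $e^{-\kappa}$, because then $\|X\|=\|X\mathbf 1\|$.

Choose $\beta>0$ with $\|F\|\le e^\beta$ for all closed-loop matrices. Assumption 3.1 gives $-\kappa(k-s)\le\ln\|\Phi(k,s)\|\le\beta(k-s)$ and
$$\ln\|\Phi(k)\|\ge\ln\|\Phi(k,s)\|-\kappa s.\tag{2}$$

### 3.2 Growth of the State Between Mode Observations

Let $a_L$ be the minimum of $\mathbb E[\ln\|\Phi(L)\|]$ over deterministic gain sequences, with $r(0)$ distributed according to $\pi$. The sequence $a_L$ is subadditive, so we can define
$$\lambda_0\triangleq\lim_{L\to\infty}a_L/L=\inf_L a_L/L\in[-\kappa,\beta].$$
If $\lambda_0<0$, then $a_L<0$ for some $L$. By the ergodic theorem, repeating a minimizing sequence then gives $\Lambda<0$ without observations. Our interest is in the case $\lambda_0>0$.

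**Lemma 3.2.** *Suppose Assumption 3.1 holds, and let $\epsilon>0$. There exist $\delta>0$ and $L_0$ such that, for every initial mode, deterministic gain sequence, and $L\ge L_0$,*
$$\mathbb E[\ln\|\Phi(L)\|]\ge(\lambda_0-\tfrac\epsilon2)L,\qquad\mathbb P[\ln\|\Phi(L)\|\ge(\lambda_0-\epsilon)L]\ge\delta.$$

*Proof.* Choose $s$ with $(\beta+\kappa)\sum_j|p^{(s)}_{i,j}-\pi_j|\le\epsilon/4$ for all $i$. By (2) and $a_{L-s}\ge\lambda_0(L-s)$,
$$\mathbb E[\ln\|\Phi(L)\|]\ge(\lambda_0-\tfrac\epsilon4)(L-s)-\kappa s.$$
This gives the first bound for large $L$. Since $\ln\|\Phi(L)\|\le\beta L$, the second follows with $\delta=\epsilon/(2(\beta-\lambda_0+\epsilon))$. ∎

Lemma 3.2 concerns the most expanded direction. For typical systems, every direction grows at nearly this rate. The next lemma is a Markov version of estimates that Gorodetski and Kleptsyn (2022, Theorem 1.3 and Proposition 1.15) obtain for independent matrices.

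**Lemma 3.3.** *Fix $\mathcal K$ and suppose all $p_{i,j}>0$. For Lebesgue almost every $(A_j,B_j)_{j\in\mathcal M}$, the closed-loop matrices are invertible and the following holds in the Euclidean norm. For each $\epsilon>0$ there is $L\in\mathbb N$ such that*
$$\mathbb E[\ln\|\Phi(L)v\|]\ge(\lambda_0-\epsilon)L$$
*for every unit vector $v$, initial mode, and deterministic gain sequence.*

*Proof.* We first specify the set of full measure. For $K,K'\in\mathcal K$, put
$$F_j\triangleq A_j+B_jK,\quad F_j'\triangleq A_j+B_jK',\quad G\triangleq F_1^{-1}F_2,\quad G'\triangleq F_2'(F_1')^{-1}.$$
We require that all closed-loop matrices be invertible, and that $G^p,(G')^p$ generate the algebra $\mathbb R^{n\times n}$ for all $K,K'$ and $p\in\mathbb N$.

For fixed $K,K',p$, failure to generate forces a family of determinants to vanish. These determinants are rational functions of the system matrices, so it suffices to exhibit one system that meets the requirement. Take $B_j=0$, an invertible $A_1$ with no zero entries, and $A_2=A_1D$, where $D$ is diagonal with distinct positive entries. The complex invariant subspaces of $G^p=D^p$ are the coordinate subspaces, and those of $(G')^p$ are their images under $A_1$. No nonzero proper subspace is of both kinds, so Burnside's theorem applies.

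Next, fix a gain sequence and a nonzero proper subspace $W$. Let $\mathcal W_l$ be the set of preimages of $W$ under the last $l$ factors, over all choices of modes. The numbers $|\mathcal W_l|$ are nondecreasing. If $|\mathcal W_{l+2}|=|\mathcal W_l|$, then for suitable $K,K'$,
$$F_j^{-1}\mathcal W_l=\mathcal W_{l+1},\qquad(F_j')^{-1}\mathcal W_{l+1}=\mathcal W_{l+2},\qquad j=1,2.$$
Both $G$ and $G'$ then permute $\mathcal W_{l+1}$. For some $p$, the matrices $G^p$ and $(G')^p$ therefore fix all its members, a contradiction. Thus $|\mathcal W_{2s}|>s$.

Now define
$$\alpha_d(\ell)\triangleq\sup\mathbb P[\Phi(\ell)v\in W\mid r(\ell)=j],$$
where the supremum is over initial modes, gain sequences, $j\in\mathcal M$, $v\ne0$, and $\dim W\le d$. We show by induction that $\alpha_d(\ell)\to0$ for $d<n$. Invertibility gives $\alpha_0(\ell)=0$.

Suppose $\alpha_{d-1}(\ell)\to0$ but $\alpha\triangleq\limsup_\ell\alpha_d(\ell)>0$. Fix $s>M/\alpha$, and choose a sequence of data with $\ell\to\infty$ and
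$$\mathbb P[\Phi(\ell+2s)v\in W\mid r(\ell+2s)=j]\to\alpha.$$
Condition on $r(\ell),\dots,r(\ell+2s-1)$. This expresses the probability as an average of terms
$$\mathbb P[\Phi(\ell)v\in W'\mid r(\ell)=j'],\qquad W'\in\mathcal W_{2s},$$
with weights at least $(\min p_{i,j})^{2s+1}$. Each term is at most $\alpha+o(1)$, so each tends to $\alpha$. At least $\lceil s/M\rceil$ distinct subspaces $W'$ occur with the same $j'$. The corresponding events have pairwise intersections of conditional probability at most $\alpha_{d-1}(\ell)$. It follows that $\alpha s/M\le1$, a contradiction.

Finally, fix $\ell$. There are finitely many products of length $\ell$, so compactness of the unit sphere gives $c\in(0,1]$ such that
$$\mathbb P\big[\,|\varphi^{\mathrm T}\Phi(\ell)v|<c\ \big|\ r(\ell)=j\,\big]\le\alpha_{n-1}(\ell)$$
for all unit vectors $\varphi,v$ and all the other data. Condition on the modes from time $\ell$ onward, and let $\varphi$ be a leading right singular vector of $\Phi(L,\ell)$. Except with probability at most $\alpha_{n-1}(\ell)$,
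$$\|\Phi(L)v\|\ge c\|\Phi(L,\ell)\|\ge ce^{-\beta\ell}\|\Phi(L)\|.$$
Taking $\kappa$ with $\|F^{-1}\|\le e^\kappa$ for all closed-loop matrices, we always have $\|\Phi(L)v\|\ge e^{-\kappa L}$. Hence
$$\mathbb E[\ln\|\Phi(L)v\|]\ge\mathbb E[\ln\|\Phi(L)\|]+\ln c-\beta\ell-\alpha_{n-1}(\ell)(\beta+\kappa)L.$$
Choose first $\ell$ and then $L$ large, and apply Lemma 3.2. ∎

## 4 Necessary Conditions for Almost Sure Asymptotic Stabilization

We begin with a bound for arbitrary policies. Let $\bar\rho\triangleq\limsup_it_{i+1}/t_i$, with $\bar\rho\triangleq\infty$ if there are only finitely many observations.

**Theorem 4.1.** *Consider system (1) under Assumption 3.1. Every policy satisfies*
$$\Lambda\ge\lambda_0-\frac{\lambda_0+\kappa}{\bar\rho}\quad\text{almost surely}.\tag{3}$$
*If $\lambda_0>0$, then every stabilizing policy satisfies*
$$\liminf_{k\to\infty}\frac{N(k)}{\ln k}\ge\frac1{\ln(1+\kappa/\lambda_0)}\quad\text{almost surely}.\tag{4}$$

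*Proof.* Fix rational numbers $\rho>1$ and $\epsilon>0$, and put $T_i\triangleq\lceil\rho t_i\rceil$. Define
$$E_i\triangleq\{t_i<\infty,\ t_{i+1}\ge T_i\},$$
$$H_i\triangleq E_i\cap\{\ln\|\Phi(T_i,t_i)\|\ge(\lambda_0-\epsilon)(T_i-t_i)\}.$$
Then $E_i\in\mathcal F_{t_i}$ and $H_i\in\mathcal F_{t_{i+1}}$. On $E_i$, the gains on $[t_i,T_i)$ are determined at time $t_i$, and $T_i-t_i\ge(\rho-1)i$. The strong Markov property and Lemma 3.2 therefore give $\mathbb P[H_i\mid\mathcal F_{t_i}]\ge\delta$ on $E_i$ for large $i$.

If there are infinitely many observations and $\bar\rho>\rho$, then infinitely many $E_i$ occur. By Lévy's lemma, so do infinitely many $H_i$, almost surely. Applying (2) at these times gives
$$\Lambda\ge(\lambda_0-\epsilon)(1-1/\rho)-\kappa/\rho.$$
Letting $\epsilon\downarrow0$ and $\rho\uparrow\bar\rho$ proves (3) in this case. If $\bar\rho=1$, then (3) is just $\Lambda\ge-\kappa$.

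To treat the event of finitely many observations, add observations at the times $j!$, $j\in\mathbb N$, and ignore their results. This leaves $\Phi$ unchanged. On that event, the new policy has infinitely many observations and $\bar\rho=\infty$, so (3) again holds.

If $\lambda_0>0$ and $\Lambda\le0$, then (3) gives $\bar\rho\le1+\kappa/\lambda_0$. Thus $\ln t_i\le i\ln(1+\kappa/\lambda_0)+o(i)$. Since $k<t_{N(k)+1}$, (4) follows. ∎

Lemma 2.1 and (3) give the following.

**Corollary 4.2.** *Under Assumption 3.1, if the observation instants form a renewal process with infinite mean, then $\Lambda\ge\lambda_0$ almost surely, however the policy selects its gains.*

We next consider hold policies. Let $\Psi_i(k,s)$ be the transition matrix under the constant gain $K_i$. By Furstenberg and Kesten (1960), $k^{-1}\ln\|\Psi_i(k,0)\|$ converges almost surely and in mean to a constant $\lambda_i$. In particular, $\lambda_i\ge\lambda_0$.

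**Theorem 4.3.** *Consider system (1) under Assumption 3.1 and a stabilizing hold policy with exogenous instants. Suppose $p_{i,i}>0$ and $\lambda_i>0$ for some $i\in\mathcal M$, and let $q\triangleq\inf_{l\in\mathbb N}p^{(l)}_{i,i}$. Then $0<q<1$ and*
$$\liminf_{k\to\infty}\frac{N(k)}{\ln k\,\ln\ln k}\ge\frac1{\ln(1/q)\,\ln(1+\kappa/\lambda_i)}\quad\text{almost surely}.\tag{5}$$

*Proof.* The numbers $p^{(l)}_{i,i}$ are positive and converge to $\pi_i\in(0,1)$, so $0<q<1$. The instants do not depend on the initial mode, so we may take $r(0)=i$. Fix $\rho>1+\kappa/\lambda_i$, and define
$$k_j\triangleq\lfloor\rho^j\rfloor,\qquad n_j\triangleq N(k_{j+1})-N(k_j),$$
$$E_j\triangleq\{\sigma(k)=i\text{ for }k_j\le k\le k_{j+1}\}.$$
On $E_j$ we have $\Phi(k_{j+1},k_j)=\Psi_i(k_{j+1},k_j)$. By (2) and submultiplicativity,
$$\begin{aligned}\ln\|\Phi(k_{j+1})\|&\ge\ln\|\Psi_i(k_{j+1},0)\|-\ln\|\Psi_i(k_j,0)\|-\kappa k_j\\&=\big(\lambda_i(\rho-1)-\kappa+o(1)\big)k_j.\end{aligned}$$
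The right side tends to infinity. Since the policy is stabilizing, only finitely many $E_j$ occur, almost surely. By independence, this remains true conditionally on almost every realization of the instants. We fix such a realization.

We have $q^{n_j+1}\le\mathbb P[E_j]\to0$, so $n_j\ge1$ for large $j$. The last observation at or before $k_j$ is then later than $k_{j-1}$. As $k_{j-1}-k_{j-2}\to\infty$, it follows that
$$\mathbb P[E_j\mid\mathcal F_{k_{j-2}}]\ge\tfrac12\pi_iq^{n_j}$$
for large $j$. Moreover, $E_{j-3}\in\mathcal F_{k_{j-2}}$. Lévy's lemma, applied to each residue class of $j$ modulo three, gives $C\triangleq\sum_{j\ge0}q^{n_j}<\infty$.

The arithmetic–geometric mean inequality now yields $q^{(n_0+\dots+n_{J-1})/J}\le C/J$. Hence
$$N(k_J)\ge\frac{J\ln(J/C)}{\ln(1/q)}.$$
For $k_J\le k<k_{J+1}$ we have $J\sim\ln k/\ln\rho$. Letting $\rho$ decrease to $1+\kappa/\lambda_i$ along a sequence proves (5). ∎

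**Remark 4.4.** The factor $\ln\ln k$ reflects the logarithmic length of the longest run in a random sequence (Erdős and Rényi, 1970). During a run of identical observations, a hold policy cannot change its gain. Exogenous instants must be dense enough to survive every such run.

For typical system matrices, the positive observation rate of the renewal model cannot be dispensed with.

**Theorem 4.5.** *Fix $\mathcal K$ and suppose all $p_{i,j}>0$. For Lebesgue almost every $(A_j,B_j)_{j\in\mathcal M}$ with $\lambda_0>0$, there is $\theta>0$ such that every stabilizing policy satisfies $\liminf_kN(k)/k\ge\theta$ almost surely.*

*Proof.* Take $L$ from Lemma 3.3 with $\epsilon=\lambda_0/2$, and take $\beta,\kappa$ as in its proof. For $x(0)\ne0$, let
$$Z_s\triangleq\ln\frac{\|x((s+1)L)\|}{\|x(sL)\|}\in[-\kappa L,\beta L].$$
The event that $(sL,(s+1)L)$ contains no observation instant belongs to $\mathcal F_{sL}$. On this event, $\mathbb E[Z_s\mid\mathcal F_{sL}]\ge\lambda_0L/2$. At most $N(k)$ of the intervals completed by time $k$ contain an observation. The strong law for bounded martingale differences gives
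$$\ln\|x(k)\|\ge\tfrac12\lambda_0k-(\beta+\kappa)LN(k)-o(k)$$
almost surely. The result follows with $\theta=\lambda_0/(2(\beta+\kappa)L)$. ∎

## 5 Examples Attaining the Bounds

We specify the examples through their closed-loop matrices $F_{j,i}$, where $j$ is the mode and $i\in\{1,\dots,J\}$ indexes the gain. Every such family has the form $A_j+B_jK_i$. Indeed, take
$$A_j=F_{j,1},\qquad B_j=[F_{j,2}-F_{j,1},\ \dots,\ F_{j,J}-F_{j,1}],$$
let $K_1=0$, and let $K_2,\dots,K_J$ be the block columns of the identity matrix.

### 5.1 Sharpness of the Constants

**Example 5.1.** Fix $0<a<1<b$, and put
$$\kappa\triangleq\ln(1/a),\qquad\lambda\triangleq\ln b,\qquad\rho_*\triangleq1+\kappa/\lambda.$$
Take $M>\rho_*$ modes with all $p_{i,j}=1/M$, and $M$ gains. The state is $(z,h_1,\dots,h_M)$. In mode $j$ under gain $K_i$, it is updated by
$$z^+=\begin{cases}az,&j=i,\\[2pt]\dfrac aM\Big(z+\sum_{l\ne i}h_l\Big),&j\ne i,\end{cases}$$
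$$h_i^+=bh_i+\frac{Mb}{a}z^+,\qquad h_l^+=z^+\quad(l\ne i).$$
These matrices are nonnegative with row sums at least $a$. Thus Assumption 3.1 holds in the maximum norm with the stated $\kappa$.

The coordinate $h_i$ grows while $K_i$ is in use. A change of gain discards this coordinate if the new gain matches the current mode, and otherwise passes it on to $z$.

**Theorem 5.2.** *In Example 5.1, $\lambda_i=\lambda$ for all $i\in\mathcal M$, and*
$$0<\lambda-\frac{\lambda+\kappa}M\le\lambda_0\le\lambda.\tag{6}$$
*The hold policy has the following properties almost surely.*

*(i) With exogenous renewal instants, $\Lambda=-\kappa$ if the mean interval is finite, and $\Lambda=\lambda$ otherwise.*

*(ii) For every $c>1/(\ln M\ln\rho_*)$, there are deterministic instants with $N(k)\sim c\ln k\,\ln\ln k$ and $\Lambda<0$.*

*(iii) For every $\rho\in(1,\rho_*)$, there are adaptive instants with $N(k)\sim\dfrac{M}{M-1}\dfrac{\ln k}{\ln\rho}$ and $\Lambda<0$.*

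*Proof.* Take $x(0)=\mathbf 1$, so that $\|x(k)\|=\|\Phi(k)\|$. Let $s_0=0$, let $s_1<s_2<\cdots$ be the times at which the gain changes, and put $L_l\triangleq s_{l+1}-s_l$.

After a step with gain $K_i$, every coordinate other than $h_i$ equals $z$. Hence $z^+=az$ at time zero and at every step where the gain does not change. In particular, a constant gain has growth rate $\lambda$, and so $\lambda_0\le\lambda$.

Consider a deterministic gain sequence of length $L$, with the last interval cut off at $L$. Put $y_l\triangleq z(s_l+1)$, so that $y_0=a$. If $K_i$ is used on $[s_l,s_{l+1})$, then
$$z(s_{l+1})=a^{L_l-1}y_l,\qquad h_i(s_{l+1})\ge\frac Mab^{L_l}y_l.\tag{7}$$
With probability $1/M$ the next gain matches the mode, and $y_{l+1}=a^{L_l}y_l$. Otherwise $y_{l+1}\ge b^{L_l}y_l$. Using the second bound in (7) for the last interval, we obtain
$$\mathbb E[\ln\|\Phi(L)\|]\ge\big((1-1/M)\lambda-\kappa/M\big)L.$$
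This proves (6).

Under a hold policy, the new gain matches the mode at every change. Thus $z(k)=a^k$. For $s_l<k\le s_{l+1}$, the growing coordinate equals
$$a^{s_l}b^{k-s_l}\Big(1+M\sum_{v=0}^{k-s_l-1}(a/b)^v\Big).$$
The last factor is bounded. Therefore
$$\Lambda=\lambda-\frac{\lambda+\kappa}{\rho_\sigma},\qquad\rho_\sigma\triangleq\limsup_l\frac{s_{l+1}}{s_l},\tag{8}$$
where $\rho_\sigma\triangleq\infty$ if there are finitely many changes. In particular, $\Lambda<0$ exactly when $\rho_\sigma<\rho_*$. In each case below, the observed values $r(t_1),r(t_2),\dots$ are independent and uniform.

(i) If the mean $\hat\tau$ is finite, the strong law gives $s_l/l\to\hat\tau M/(M-1)$, so $\rho_\sigma=1$. Otherwise $\rho_\sigma\ge\bar\rho=\infty$ by Lemma 2.1. Now apply (8).

(ii) Set $t_i=\lceil\exp(i/(c\ln i))\rceil$ for large $i$. Then $N(k)\sim c\ln k\,\ln\ln k$. Let $g_i\triangleq\lceil(1+\epsilon)\ln i/\ln M\rceil$. The probability that $r(t_i)=\dots=r(t_{i+g_i})$ is $M^{-g_i}\le i^{-1-\epsilon}$, so this happens only finitely often. Consequently,
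$$\ln\rho_\sigma\le\limsup_i\ln\frac{t_{i+g_i}}{t_i}\le\frac{1+\epsilon}{c\ln M}.$$
The right side is less than $\ln\rho_*$ for small $\epsilon>0$.

(iii) After time $s_l$, wait until time $\lfloor\rho s_l\rfloor+1$. Then observe at every step until a mode different from $\sigma(s_l)$ appears. The numbers $g_l$ of observations used are independent geometric variables with mean $M/(M-1)$, and $s_{l+1}=\lfloor\rho s_l\rfloor+g_l$. Since $s_l\ge\rho^{l-1}$ for $l\ge1$ and $g_l=o(l)$, we have $s_{l+1}/s_l\to\rho$. The claims follow from (8) and the strong law. ∎

**Remark 5.3.** Here $q=1/M$, so part (ii) shows that the constant in (5) is exact for every member of the family. By (6), the constant in part (iii) approaches that in (4) as $M\to\infty$ and $\rho\uparrow\rho_*$. Thus (4) cannot be improved by any fixed factor.

Every closed-loop matrix in this example has the eigenvalue $b>1$. The one-step conditions of Cetinkaya and Hayakawa (2015, Theorem 4.1) therefore fail for these gains under every renewal distribution. By part (i), their finite-mean hypothesis alone is necessary and sufficient here.

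### 5.2 All Intermediate Growth Orders

**Theorem 5.4.** *Let $f:[0,\infty)\to[0,\infty)$ be nondecreasing and concave, with $f(0)=0$ and $\liminf_kf(k)/\ln k>0$. There is a system (1) with $n=10$, two modes, all $p_{i,j}=1/2$, six gains, invertible closed-loop matrices, and $\lambda_0>0$, such that:*

*(i) some policy with deterministic instants has $\Lambda<0$ and $N(k)=O(f(k))$;*

*(ii) every stabilizing policy has $\liminf_kN(k)/f(k)>0$ almost surely.*

By Theorem 4.1, the condition $\liminf_kf(k)/\ln k>0$ is also necessary. The construction stores a sequence in the digits of a real parameter, a device familiar from analog computation (Siegelmann and Sontag, 1994). To make the state contract, the controller must reproduce these digits, and most nonzero digits require an observation.

*Proof.* **Construction.** Rescale $f$ so that $f(1)\le1$. The increments $w(p)\triangleq f(p)-f(p-1)$ are nonincreasing and lie in $(0,1]$. For $p\in\mathbb N$, set $d_p=1$ if $\lfloor f(p)\rfloor>\lfloor f(p-1)\rfloor$ or $p\in\{1,2,4,8,\dots\}$. Set $d_p=0$ otherwise. Define
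$$\omega\triangleq\sum_{p\ge1}d_p4^{-p},\qquad D(k)\triangleq\sum_{p\le k}d_p=O(f(k)).$$

Write elements of $\mathbb R^5$ as $\xi=(S,h,z)$, with $S$ a symmetric $2\times2$ matrix. Let $\mathcal C$ be the cone on which $S$ is positive semidefinite and $h,z\ge0$. Define the linear functionals
$$\psi(\xi)\triangleq\operatorname{tr}S+z,\qquad m(\xi)\triangleq\operatorname{tr}S+h+z.$$
Put $\xi_*\triangleq(vv^{\mathrm T},1,0)$ with $v=(1,\omega)^{\mathrm T}$. For $e\in\{-1,0,1\}$ and $c\in\{0,1\}$, let
$$T_{e,c}(S,h,z)\triangleq(G_eSG_e^{\mathrm T},\,16h,\,z+16ch),\qquad G_e\triangleq\begin{bmatrix}1&0\\-e&4\end{bmatrix}.$$

The state is $(\xi,\eta)\in\mathbb R^5\times\mathbb R^5$. One gain performs, in either mode, the *reset*
$$(\xi,\eta)\mapsto(9\psi(\xi)\xi_*+\eta,\ \xi).$$
The other five perform *working steps*
$$(\xi,\eta)\mapsto(\tfrac12T_{e,c}\xi,\ 2^{-16}\eta).$$
Two of these are *setup* gains, with $(e,c)=(0,1)$ and $(1,1)$ in either mode. The remaining three are *test* gains, indexed by $g\in\{-1,0,1\}$, with $(e,c)=((-1)^jg,0)$ in mode $j$. All these maps are invertible and preserve $\mathcal C\times\mathcal C$. We analyze this system first and rescale it at the end.

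Starting from $\xi_*$, a stretch of $L$ working steps with parameters $(e_p,c_p)$ leads to
$$\psi(\xi)=2^{-L}\Big(1+y^2+\sum_{p=1}^Lc_p16^p\Big),\qquad y=\sum_{p\ge1}(d_p-e_p)4^{L-p},\tag{9}$$
where $e_p\triangleq0$ for $p>L$. If $e_p=d_p$ for all $p\le L$, then $|y|\le1/3$. If the first mismatch occurs at position $p\le L$, then $|y|\ge4^{L-p}/3$, because all later differences have modulus at most two.

**A policy with few observations.** Let the sequence $L_1,L_2,\dots$ list each of $32,64,128,\dots$ eighty times, in increasing order. The $i$th block consists of a reset followed by $L_i$ working steps with $e_p=d_p$. The first $L_i/8$ of these use setup gains, and the rest use test gains.

An observation is needed only at test steps with $d_p=1$, where the policy takes $g=(-1)^{r(k)}$. For large $k$, every block begun by time $k$ has $L_i\le k$. Hence
$$N(k)\le80\sum_{32\le2^j\le k}\big(D(2^j)-D(2^{j-3})\big)\le240D(k).$$

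Start in $\mathcal C\times\mathcal C$, and let $(\xi_i,\eta_i)$ be the state just before block $i$. Define
$$V_i\triangleq\psi(\xi_i)+32^{-L_i}m(\xi_i)+32^{L_i}m(\eta_i).$$
We have $m(\xi_*)\le3$, and a working step multiplies $m(\xi)$ by at most $16$. By (9), the working steps of block $i$ send $\xi_*$ to a point with $\psi\le3\cdot2^{-L_i/2}$. Since $L_i\le L_{i+1}\le2L_i$,
$$\begin{aligned}\psi(\xi_{i+1})&\le27\cdot2^{-L_i/2}\psi(\xi_i)+16^{L_i}m(\eta_i)\le27\cdot2^{-L_i/2}V_i,\\32^{-L_{i+1}}m(\xi_{i+1})&\le27\cdot2^{-L_i}V_i,\\32^{L_{i+1}}m(\eta_{i+1})&\le2^{-6L_i}m(\xi_i)\le2^{-L_i}V_i.\end{aligned}$$
Thus $V_{i+1}\le55\cdot2^{-L_i/2}V_i\le2^{-L_i/4}V_i$.

Put $R_i\triangleq\sum_{j<i}L_j$. For large $i$ we have $R_i\ge40L_i$, and every time $k$ in block $i$ satisfies $k\le2R_i$. At these times,
$$m(\xi)+m(\eta)\le28\cdot32^{L_i}V_i\le28\cdot2^{-R_i/8}V_1\le28\cdot2^{-k/16}V_1.$$
The cone spans the state space, and on the cone the left side is comparable to the norm. Hence $\Lambda\le-(\ln2)/16$.

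**The lower bound.** Consider any policy with $\Lambda<0$ almost surely. Take two independent sequences $r',r''$ of independent uniform modes. For $k\ge1$, set $r(k)=r'(k)$ if $k$ is observed and $r(k)=r''(k)$ otherwise. The decision to observe precedes the observation, so this produces the correct joint law.

All decisions depend only on $(\chi,r')$. Fix a realization of this pair for which $\Lambda<0$ for almost every $r''$; almost every realization qualifies. The gains and the set $\mathcal O$ of observation instants are now deterministic, and expectations below are over $r''$. The reverse Fatou lemma gives $\gamma>0$ such that
$$\mathbb E[\log_2\|\Phi(k)\|]\le-2\gamma k\quad\text{for large }k.$$

The resets divide $[0,k)$ into stretches of working steps, some possibly empty. For each stretch, let $Y\triangleq\log_2(9\psi(\xi))$, with $\psi(\xi)$ given by (9). Start the system at $(\xi_*,0)$. All contributions from $\eta$ lie in $\mathcal C$, so $9\psi(\xi(k))\ge2^{\sum Y}$. Therefore
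$$\sum\mathbb E[Y]\le-\gamma k\quad\text{for large }k,\tag{10}$$
where the sum is over the stretches.

For a stretch of length $L$, (9) gives three bounds:

- $Y\ge\log_29-L$ always;
- $Y\ge0$ if a setup gain is used at a position $p>L/4$;
- $Y\ge L$ if there is a mismatch at a position $p\le L/2$.

Suppose $\mathbb E[Y]<0$. Then $L\ge4$, and every position in
$$I\triangleq\{p:L/4<p\le L/2,\ d_p=1\}$$
uses a test gain. If one of these positions were unobserved, it would be a mismatch with probability at least $1/2$, which would give $\mathbb E[Y]\ge0$. Hence all positions in $I$ are observed.

The set $I$ contains a power of two. Moreover,
$$|I|+1\ge f(\lfloor L/2\rfloor)-f(\lfloor L/4\rfloor)\ge Lw(L)/8.$$
Thus $|I|\ge Lw(L)/16$. A position $p\in I$ occurs at a time $t\ge p-1$, so $L<4t+4$. With $\bar w(t)\triangleq w(4t+4)$, we conclude that
$$\sum_{t\in\mathcal O\text{ in the stretch}}\frac1{\bar w(t)}\ge\frac{|I|}{w(L)}\ge\frac L{16}\ge-\frac{\mathbb E[Y]}{16}.$$
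The inequality between the first and last terms also holds when $\mathbb E[Y]\ge0$. By (10), there is a constant $C$ such that
$$Q(k)\triangleq\sum_{t\in\mathcal O,\ t<k}\frac1{\bar w(t)}\ge\frac{\gamma k}{16}-C\quad\text{for all }k.$$
Since $\bar w$ is nonincreasing, summation by parts gives
$$\begin{aligned}N(k-1)+1&=\bar w(k-1)Q(k)+\sum_{t=1}^{k-1}\big(\bar w(t-1)-\bar w(t)\big)Q(t)\\&\ge\frac\gamma{16}\sum_{t=0}^{k-1}\bar w(t)-C\bar w(0)\\&\ge\frac\gamma{64}\big(f(4k+3)-f(3)\big)-C\bar w(0).\end{aligned}$$
Hence $\liminf_kN(k)/f(k)>0$. In particular, no policy without observations has $\Lambda<0$ almost surely, so $\lambda_0\ge0$.

**Rescaling.** Multiply every closed-loop matrix by $2^{1/32}$. The new system has $\lambda_0\ge(\ln2)/32$, and the policy constructed above has $\Lambda\le-(\ln2)/32$. This proves (i). Any policy that stabilizes the new system has $\Lambda<0$ for the original one, which proves (ii). ∎

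## 6 Conclusion

We bounded the number of mode observations needed for almost sure stabilization with finitely many gains, for nondegenerate systems with $\lambda_0>0$. The least possible order is $\ln k$. For a hold policy with exogenous instants and a mode with a self-transition, it is $\ln k\,\ln\ln k$. Both bounds have sharp constants, and every concave order between $\ln k$ and $k$ is the exact requirement of some system. When all transition probabilities are positive, sublinear orders occur only on a null set of system matrices. Controllers that also use the state to identify the mode are not covered by these bounds.
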